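\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{A necessary and sufficient condition for stability of the solution map to a nonmonotone parametric boundary control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We consider boundary control of a semilinear elliptic equation under a one-sided mixed pointwise constraint. Upper semicontinuity of the solution map is known in the plane when the nonlinearities in the equation and in the constraint are differentiable and nondecreasing. Here they are only locally Lipschitz, the dimension $N\ge2$ is arbitrary, and the controls lie in $L^p$ with $p>N-1$. The cost is coercive and strictly convex in the control. The domain is $C^{1,1}$ and the symmetric leading coefficients are Lipschitz; for $N=2$, a Lipschitz domain and bounded measurable coefficients suffice. We prove that the solution map has nonempty values near a given parameter and is upper semicontinuous there if and only if some optimal pair is a limit of admissible pairs whose constraint is inactive on a set of positive measure. The feasible parameters at which this fails lie on countably many Lipschitz hypersurfaces that do not depend on the cost. An example shows that they can fill an open piece of a hyperplane.}

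\medskip
\noindent{\bf Key words.} Parametric optimal control, upper semicontinuity, nonmonotone elliptic equation, mixed pointwise constraint, unique continuation.

\noindent{\bf AMS Subject Classifications.} 49K40 $\cdot$ 49J20 $\cdot$ 90C31 $\cdot$ 35B60.

\section{Introduction}

This paper deals with a family of control problems posed on a bounded domain $\Omega\subset\R^N$, $N\ge2$, with boundary $\Gamma$. An exponent $p$ with $N-1<p<\infty$ is fixed. The task is to choose a control $u\in L^p(\Gamma)$ and a state $y\in H^1(\Omega)\cap C(\overline\Omega)$ so as to
\begin{equation}\label{P1}
\text{minimize}\quad J(y,u,\mu):=\int_\Omega L(x,y,\mu^{(1)})\,dx+\int_\Gamma\ell(x,y,u,\mu^{(2)})\,d\sigma
\end{equation}
under the conditions
\begin{align}
&\begin{cases}
Ay+f(x,y)=0&\text{in }\Omega,\\
\partial_{n_A}y=u+\lambda^{(1)}&\text{on }\Gamma,
\end{cases}\label{P2}\\
&G(y,u,\lambda):=g(\cdot,y)+u+\lambda^{(2)}\le0\quad\text{a.e. on }\Gamma.\label{P3}
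\end{align}
Here $Ay=-\sum_{i,j=1}^ND_j(a_{ij}D_iy)+a_0y$, the symbol $\partial_{n_A}$ denotes the outward conormal derivative, and $\sigma$ is the surface measure. We use the spaces
\[
Y:=H^1(\Omega)\cap C(\overline\Omega),\quad U:=L^p(\Gamma),\quad
\Pi:=L^\infty(\Omega)\times L^\infty(\Gamma),\quad \Lambda:=U\times U,
\]
with the sum of the norms on products and intersections. The parameters are $\mu=(\mu^{(1)},\mu^{(2)})\in\Pi$ and $\lambda=(\lambda^{(1)},\lambda^{(2)})\in\Lambda$. The admissible set, the optimal value and the solution set are
\begin{align*}
K(\lambda)&:=\{(y,u)\in Y\times U:\ \eqref{P2},\ \eqref{P3}\text{ hold}\},\\
V(\mu,\lambda)&:=\inf\{J(y,u,\mu):\ (y,u)\in K(\lambda)\}\qquad(\inf\emptyset=+\infty),\\
S(\mu,\lambda)&:=\{(y,u)\in K(\lambda):\ J(y,u,\mu)=V(\mu,\lambda)\}.
\end{align*}

The question is how $S$ behaves near a reference point $(\bar\mu,\bar\lambda)$. Continuing \cite{KY,Son}, Son and Dao \cite[Theorem 2.1]{SD} proved that $S$ has nonempty values, is upper semicontinuous at this point, and is continuous there if $S(\bar\mu,\bar\lambda)$ is a singleton. They take $N=p=2$, a $C^{1,1}$ boundary, Lipschitz coefficients $a_{ij}$, a cost that is quadratic in $u$, and data with locally Lipschitz derivatives in $y$ such that
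\begin{equation}\label{mono}
f_y\ge0,\qquad g_y\ge0 .
\end{equation}
H\"older and Lipschitz estimates for related elliptic problems have been obtained under strong convexity or second-order sufficient conditions; see \cite{AGMR,KTWY,SD2,Tuan}. The paper \cite{SD2}, which treats mixed boundary constraints, keeps the sign conditions \eqref{mono}, the second one along the reference state.

The first inequality in \eqref{mono} makes the state unique. The two together allow one to follow an admissible pair as $\lambda$ moves, by solving a monotone Robin problem. Neither of them can simply be deleted.

\begin{example}\label{ex1}{\rm
Let $N=p=2$, let $\Omega$ be the unit disc, and let $A=-\Delta+1$. In each case below, all hypotheses of \cite{SD} hold except one inequality in \eqref{mono}. All solution sets are nonempty by Theorem \ref{main}(i) below.

(a) Let $f=y^3+y^2-y$, $g=0$ and $J=\int_\Omega y^2dx+\int_\Gamma u^2d\sigma$. For $\lambda=0$ the only solution is $(0,0)$. For $\lambda=(0,t)$ with $t>0$, integration of \eqref{P2} gives
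\[
\int_\Omega y^2(1+y)\,dx=\int_\Gamma u\,d\sigma<0 .
\]
Hence every admissible state has $\|y\|_\infty>1$, and $S$ is not upper semicontinuous at $\lambda=0$.

(b) Let $\omega$ be the radial solution of $A\omega=0$ with $\omega=1$ on $\Gamma$. The constant $\kappa_1:=\partial_{n_A}\omega>0$ is the first Steklov eigenvalue of $A$, and it is simple. Take
\[
f=0,\qquad g(y)=-\kappa_1y+\min\{y+1,0\}^3,\qquad J=\int_\Gamma u^2d\sigma .
\]
Testing \eqref{P2} with $\omega$ gives $\int_\Gamma(u+\lambda^{(1)})d\sigma=\kappa_1\int_\Gamma y\,d\sigma$. Integration of \eqref{P3} then yields
\[
\int_\Gamma\min\{y+1,0\}^3d\sigma\le m(\lambda):=\int_\Gamma(\lambda^{(1)}-\lambda^{(2)})\,d\sigma .
\]
So all admissible states have $\|y\|_\infty>1$ when $m(\lambda)<0$. When $m(\lambda)=0$, the Fredholm alternative gives a solution of $Ay=0$, $\partial_{n_A}y-\kappa_1y=\lambda^{(1)}-\lambda^{(2)}$ with $\|y\|_Y\le C\|\lambda\|_\Lambda$. If $\lambda$ is also small, then $(y,\kappa_1y-\lambda^{(2)})$ is admissible. Thus $V=O(\|\lambda\|_\Lambda^2)$, and all optimal states have $\|y\|_\infty<1$. Upper semicontinuity therefore fails at every small $\lambda$ in the hyperplane $\{m=0\}$.}
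\end{example}

Our goal is to determine exactly when the conclusion of \cite{SD} survives without \eqref{mono}. We allow locally Lipschitz $f$ and $g$, and coercive costs that are continuous in $y$ and strictly convex in $u$; the precise hypotheses are (H1)--(H4) below. A control may now have several states or none. We show that the conclusion holds as soon as one optimal pair satisfies \eqref{P3} strictly on some set of positive measure, however small. It is necessary and sufficient that one optimal pair be a limit of admissible pairs with this property. We also show that the feasible parameters at which stability fails lie on countably many Lipschitz hypersurfaces, so that Example \ref{ex1}(b) has the smallest possible codimension. In the setting of \cite{SD} we obtain, in addition, that uniqueness of the solution is necessary for continuity of $S$.

Control problems with several states go back to Lions \cite{Lions}. Bonnans and Casas \cite{BC} used unique continuation to obtain normal optimality conditions for them; see also \cite{CKP}. The closest work in this direction is by Vexler \cite{Vexler}. For a distributed control problem with a nonmonotone $C^1$ nonlinearity, he derives first- and second-order optimality conditions, using unique continuation and the assumption that the control constraints are inactive on a set of positive measure. The same mechanism lies behind our sufficiency proof. We apply it on the boundary and without derivatives, to correct approximately admissible pairs. The correction solves a Robin problem with a complex coefficient, and it is uniformly small even when the perturbation is small only in $L^p$. Treating difference quotients as potentials in a fixed point argument is borrowed from controllability theory \cite{FPZ}. The step from lower semicontinuity of $K$ to upper semicontinuity of $S$ follows a classical scheme \cite[Section 4.1]{BS}.

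\textbf{Plan of the paper.} Section \ref{S2} contains the hypotheses and the main theorem. Section \ref{S3} treats the linear problems and the admissible sets. The theorem is proved in Section \ref{S4}.

\section{Assumptions and statement of main result}\label{S2}

We fix $(\bar\mu,\bar\lambda)\in\Pi\times\Lambda$, a number $\epsilon_0>0$ and an exponent $s$ with $N/2<s<\infty$. Let
\[
\Pi_0:=\{\mu\in\Pi:\|\mu-\bar\mu\|_\Pi\le\epsilon_0\},\qquad
f_*(x,y):=\max\{0,-f(x,y)\sign y\}.
\]
The conditions below are required for a.a.\ $x$, for all $y,u\in\R$ unless a range is given, and for all real $\mu^{(i)}$ with $|\mu^{(i)}-\bar\mu^{(i)}(x)|\le\epsilon_0$.

\medskip
\noindent(\textbf{H1}) The matrix $a=(a_{ij})$ is bounded, measurable, symmetric and uniformly elliptic. The function $a_0\in L^\infty(\Omega)$ is nonnegative and not a.e.\ zero. If $N=2$, then $\Omega$ is a Lipschitz domain. If $N\ge3$, then $\Omega$ is of class $C^{1,1}$ and $a_{ij}\in C^{0,1}(\overline\Omega)$.

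\medskip
\noindent(\textbf{H2}) The functions $f$ and $g$ are measurable in $x$, with $f(\cdot,0)\in L^s(\Omega)$ and $g(\cdot,0)\in L^p(\Gamma)$. For each $M>0$, both $f(x,\cdot)$ and $g(x,\cdot)$ are Lipschitz on $[-M,M]$ with a constant $R_M$ independent of $x$.

\medskip
\noindent(\textbf{H3}) The functions $L$ and $\ell$ are measurable in $x$ and jointly continuous in the other variables, and $\ell$ is strictly convex in $u$. For each $M>0$ there are $r_{1M}\in L^1(\Omega)$, $r_{2M}\in L^1(\Gamma)$ and $C_M>0$ such that, for $|y|\le M$,
\[
L(x,y,\mu^{(1)})\le r_{1M}(x),\qquad \ell(x,y,u,\mu^{(2)})\le r_{2M}(x)+C_M|u|^p .
\]

\noindent(\textbf{H4}) There are $r_1\in L^1(\Omega)$, $r_2\in L^1(\Gamma)$ and $\gamma>0$ such that
\[
L(x,y,\mu^{(1)})\ge r_1(x)+\gamma f_*(x,y)^s,\qquad \ell(x,y,u,\mu^{(2)})\ge r_2(x)+\gamma|u|^p .
\]

The last condition serves only to make every $\lambda$ feasible.

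\medskip
\noindent(\textbf{H5}) There are nonnegative $k_1\in L^s(\Omega)$ and $k_2\in L^p(\Gamma)$ such that $f_*(x,y)\le k_1(x)$ for all $y$, and $g(x,y)\le k_2(x)$ for $y\le0$.

\medskip
The function $f_*$ vanishes if $f$ is nondecreasing and $f(\cdot,0)=0$. It is bounded if $f$ is a polynomial of odd degree with positive leading coefficient. In these cases (H4) asks only for an integrable lower bound on $L$. Nonlinearities of the opposite sign are allowed if the cost controls them. For instance, one may take $f=-y^3$ and $L=|y-\mu^{(1)}|^6$ when $N\le3$ and $s=2$.

Semicontinuity of $S$ refers to the norm topologies. The map $S$ is \emph{upper semicontinuous} at $(\bar\mu,\bar\lambda)$ if each open set containing $S(\bar\mu,\bar\lambda)$ contains $S(\mu,\lambda)$ for all nearby $(\mu,\lambda)$. It is \emph{lower semicontinuous} there if each open set meeting $S(\bar\mu,\bar\lambda)$ meets $S(\mu,\lambda)$ for all nearby $(\mu,\lambda)$. It is \emph{continuous} if it has both properties. We call $S$ \emph{stable} at $(\bar\mu,\bar\lambda)$ if it is upper semicontinuous at this point and has nonempty values in a neighborhood of it.

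A pair $(y,u)\in K(\lambda)$ is \emph{saturated} if $G(y,u,\lambda)=0$ a.e.\ on $\Gamma$, and \emph{unsaturated} otherwise. It is \emph{trapped} if it is not a limit in $Y\times U$ of unsaturated pairs of $K(\lambda)$. In particular, a trapped pair is saturated. The set
\[
\Sigma:=\{\lambda\in\Lambda:\ K(\lambda)\text{ contains a trapped pair}\}
\]
does not depend on the cost. Finally, put $\mathbf e:=(0,1)\in\Lambda$ and $\Lambda_0:=\{\eta\in\Lambda:\int_\Gamma\eta^{(2)}d\sigma=0\}$. By a \emph{Lipschitz hypersurface} we mean a set $\{\eta+\theta(\eta)\mathbf e:\eta\in\Lambda_0\}$, where $\theta:\Lambda_0\to\R$ is Lipschitz.

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold.
\begin{itemize}
\item[\rm(i)] If $\mu\in\Pi_0$ and $K(\lambda)\ne\emptyset$, then $S(\mu,\lambda)$ is nonempty and compact. If {\rm(H5)} also holds, then $K(\lambda)\neq\emptyset$ for all $\lambda\in\Lambda$.

\item[\rm(ii)] Let $K(\bar\lambda)\ne\emptyset$, and fix any $\vartheta\in U\setminus\{0\}$ with $\vartheta\ge0$. The following statements are equivalent:
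\begin{itemize}
\item[\rm(a)] $S$ is stable at $(\bar\mu,\bar\lambda)$;
\item[\rm(b)] $V$ is continuous at $(\bar\mu,\bar\lambda)$;
\item[\rm(c)] $V(\bar\mu,\bar\lambda+(0,t\vartheta))\to V(\bar\mu,\bar\lambda)$ as $t\downarrow0$;
\item[\rm(d)] at least one pair in $S(\bar\mu,\bar\lambda)$ is not trapped.
\end{itemize}

\item[\rm(iii)] The set $\Sigma$ is covered by countably many Lipschitz hypersurfaces. If $K(\bar\lambda)\ne\emptyset$, then $S$ is stable at $(\bar\mu,\bar\lambda)$ for every cost satisfying {\rm(H3)--(H4)} if and only if $\bar\lambda\notin\Sigma$.

\item[\rm(iv)] Let $f$ and $g$ be differentiable in $y$. If $(\hat y,\hat u)\in K(\lambda)$ is trapped, then the problem
\begin{equation}\label{lin}
A\phi+f_y(\cdot,\hat y)\phi=0\ \text{ in }\Omega,\qquad
\partial_{n_A}\phi+g_y(\cdot,\hat y)\phi=0\ \text{ on }\Gamma
\end{equation}
has a solution $\phi\in Y$ with $\phi>0$ a.e.\ on $\Gamma$.

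\item[\rm(v)] If $S$ is stable at $(\bar\mu,\bar\lambda)$ and $S(\bar\mu,\bar\lambda)$ is a singleton, then $S$ is continuous there. Conversely, let $K(\bar\lambda)\neq\emptyset$, let $f$ be nondecreasing in $y$, and let $\ell=\ell_1(x,y,\mu^{(2)})+\ell_2(x,u,\mu^{(2)})$. If $S$ is lower semicontinuous at $(\bar\mu,\bar\lambda)$, then $S(\bar\mu,\bar\lambda)$ is a singleton.
\end{itemize}
\end{theorem}

By (iii), the set $\Sigma$ is meagre and meets each line parallel to $\mathbf e$ in at most countably many points. Part (iv) gives conditions under which it is empty. Let
\[
\mathfrak a(y,v):=\int_\Omega(a\nabla y\cdot\nabla v+a_0yv)\,dx,
\]
and let $\kappa_1>0$ be the first Steklov eigenvalue, that is, the minimum of $\mathfrak a(v,v)$ over $v\in H^1(\Omega)$ with $\|v\|_{L^2(\Gamma)}=1$.

\begin{corollary}\label{cor}
Let {\rm(H1)--(H4)} hold, and let $f$ and $g$ be differentiable in $y$. Suppose that either $f_y\ge0$ and $g_y>-\kappa_1$, or $f=0$ and $g_y<-\kappa_1$. Then $\Sigma=\emptyset$, so $S$ is stable at $(\bar\mu,\bar\lambda)$ whenever $K(\bar\lambda)\ne\emptyset$.
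\end{corollary}

The hypotheses of \cite{SD} imply (H1)--(H5) with $N=p=s=2$ and $k_1=k_2=0$. They also imply the first alternative of the corollary and the structural conditions in (v). Thus \cite[Theorem 2.1]{SD} is a special case, with $\mu$ in the ball $\Pi_0$ on which its hypotheses are made. In Example \ref{ex1}(b) we have $g_y\ge-\kappa_1$, so the strict inequality in the first alternative cannot be relaxed to a weak one.

\begin{remark}{\rm
The restriction $p>N-1$ cannot be avoided if states are to be continuous. Let $\Omega$ be the unit ball, $2\le p\le N-1$, $A=-\Delta+1$ and $f=g=0$. For $x_0\in\Gamma$, the function $h(x)=|x-x_0|^{-1}/\log(4/|x-x_0|)$ lies in $L^{N-1}(\Gamma)$, while $\int_\Gamma h(x)|x-x_0|^{2-N}d\sigma=\infty$. The Neumann function is bounded below by a positive multiple of $|x-x'|^{2-N}$. Hence the solution of $A\zeta=0$, $\partial_{n_A}\zeta=h$ is unbounded above. An admissible state for $\lambda=(0,th)$ would satisfy $y\le-t\zeta$. So $K(0,th)=\emptyset$ for every $t>0$.}
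\end{remark}

We close the section with a problem for which both monotonicity and differentiability fail.

\begin{example}{\rm
Let $\Omega$ be the unit ball of $\R^3$, $p=3$ and $\beta>0$. Minimize
\[
\int_\Omega|y-\mu^{(1)}|\,dx+\int_\Gamma|u-\mu^{(2)}|^3d\sigma
\]
subject to
\[
-\Delta y+\beta(y^3-y)=0,\qquad\partial_ny=u+\lambda^{(1)},\qquad u-|y|+\lambda^{(2)}\le0 .
\]
Here $A=-\Delta+1$, $f=\beta(y^3-y)-y$ and $g=-|y|$. Since $f_*$ is bounded and $g\le0$, (H1)--(H5) hold. There are at least three states when $u+\lambda^{(1)}=0$. For every $\bar\mu$, the map $S$ is stable at $(\bar\mu,\bar\lambda)$ for all $\bar\lambda$ outside countably many Lipschitz hypersurfaces.

Condition (d) can also be checked at given points. Take $\bar\mu^{(2)}=0$ and $\bar\lambda=(0,-k)$, where $k>0$ and $k^3\sigma(\Gamma)>\|\bar\mu^{(1)}\|_{L^1(\Omega)}$. A saturated pair has $u\ge k$, so it costs more than the admissible pair $(0,0)$. Hence no optimal pair is saturated, and $S$ is stable at $(\bar\mu,\bar\lambda)$ for every $\beta>0$.}
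\end{example}

\section{Auxiliary results}\label{S3}

In this section we assume (H1) and (H2). Put $Z:=L^s(\Omega)\times L^p(\Gamma)$. For $(h_1,h_2)\in Z$, the equations $Ay=h_1$, $\partial_{n_A}y=h_2$ mean that
\begin{equation}\label{weak}
\mathfrak a(y,v)=\int_\Omega h_1v\,dx+\int_\Gamma h_2v\,d\sigma\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
All other boundary value problems are read in this sense, after moving lower order terms to the right. We write $\chi_E$ for the characteristic function of a set $E$.

\begin{lemma}\label{lmT}
Problem \eqref{weak} has a unique solution $y=T(h_1,h_2)$, and $T:Z\to Y$ is a compact linear operator. If $(k_1,k_2)\in Z$ is nonnegative and $h_i\sign y\le k_i$ for $i=1,2$, then $|y|\le T(k_1,k_2)$.
\end{lemma}

\begin{proof}
The form $\mathfrak a$ is coercive. Since $s>N/2$ and $p>N-1$, the embedding $H^1(\Omega)\to L^{s'}(\Omega)$ and the trace $H^1(\Omega)\to L^{p'}(\Gamma)$ are compact, where $s'$ and $p'$ are the conjugate exponents. So $T:Z\to H^1(\Omega)$ is well defined and compact. For these exponents, Lipschitz domains and bounded measurable coefficients, $T$ is bounded from $Z$ into a H\"older space on $\overline\Omega$; see \cite{Nittka}. Hence $T$ is compact into $Y$.

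Let $\zeta:=T(k_1,k_2)$. Testing with its negative part shows that $\zeta\ge0$. Put $v:=(y-\zeta)^+$. Where $v>0$ we have $y>0$, and so $h_i\le k_i$. Therefore $\mathfrak a(v,v)=\mathfrak a(y-\zeta,v)\le0$, which gives $y\le\zeta$. The same argument applies to $-y$.
\end{proof}

The next lemma is not claimed as new. Boundary unique continuation for Robin problems is studied in \cite{BBL} in the plane, and in \cite{LW} and, for nonsmooth potentials, \cite{Li} in higher dimensions. We derive the version we need by known techniques: reduction to a Neumann condition, reflection as in \cite{AE}, and blow-up. Two published results are used.
\begin{itemize}
\item[(F1)] If $D\subset\R^2$ is a disc and $\Phi\in H^1(D;\R^2)$ satisfies $|\nabla\Phi|^2\le C\det\nabla\Phi$ a.e., then $\Phi$ is a holomorphic function of a homeomorphism \cite[Section 5.5]{AIM}. So $\Phi$ is continuous, and its zeros are isolated unless $\Phi\equiv0$.
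\item[(F2)] Let $v\in H^1_{\rm loc}$ solve $\dv(b\nabla v)=W\cdot\nabla v+cv$ in a connected open set. Here $b$ is symmetric, uniformly elliptic and Lipschitz, $c$ is bounded, and $W\in L^\alpha_{\rm loc}$ for all $\alpha<\infty$. Suppose that $v$ vanishes to infinite order at some point $x_0$ of the set, that is, $\int_{B_r(x_0)}v^2dx=O(r^k)$ for all $k$. Then $v\equiv0$ \cite{KT}. For $N=2$, bounded measurable $b$ suffices \cite{Al}.
\end{itemize}

\begin{lemma}\label{lmUC}
Let $c\in L^\infty(\Omega)$ and $d\in L^\infty(\Gamma)$, and let $\phi\in Y$ solve $A\phi+c\phi=0$, $\partial_{n_A}\phi+d\phi=0$. If $\phi$ vanishes on a subset of $\Gamma$ of positive measure, then $\phi\equiv0$.
\end{lemma}

\begin{proof}
Let $x_0\in\Gamma$ be a density point of $\{x\in\Gamma:\phi(x)=0\}$. By (F2), applied to $\phi$ in $\Omega$, it suffices to show that $\phi=0$ near $x_0$.

\emph{Step 1. Removal of the potentials.} Let $B=B_r(x_0)$. The norms of $\chi_B$ in $L^s(\Omega)$ and $L^p(\Gamma)$ tend to zero with $r$. So, for small $r$, the map
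\[
\zeta\mapsto-T\big(\chi_B(a_0+c(1+\zeta)),\ \chi_Bd(1+\zeta)\big)
\]
is a contraction of the ball $\{\|\zeta\|_\infty\le1/2\}$ of $C(\overline\Omega)$ into itself. Let $\zeta$ be its fixed point and $\psi:=1+\zeta\in Y$. Then $\psi\ge1/2$, and $\psi$ satisfies the same equations as $\phi$ in $\Omega\cap B$ and on $\Gamma\cap B$.

Let $\xi$ be Lipschitz with support in $B$. Test the equation of $\phi$ with $\psi\xi$ and that of $\psi$ with $\phi\xi$, and subtract. For $v:=\phi/\psi\in Y$ this gives
\[
\int_\Omega\psi^2a\nabla v\cdot\nabla\xi\,dx=0 .
\]

\emph{Step 2. Reflection.} Write $x=(x',x_N)$. We flatten the boundary so that $x_0$ becomes $0$ and $\Omega$ becomes $\{x_N>0\}$ locally. The chart is bi-Lipschitz if $N=2$, and of class $C^{1,1}$ if $N\ge3$. The transformed matrix $b$ is bounded, symmetric and uniformly elliptic.

For $N\ge3$ the matrix $b$ is Lipschitz, and we can arrange that $b_{iN}=0$ on $\{x_N=0\}$ for $i<N$. To do so, let $\theta:=(b_{iN}/b_{NN})_{i<N}$ on $\{x_N=0\}$, and let $\Theta(\cdot,t)$ be its mollification at scale $t$. Then $|\nabla\Theta|\le C$ and $|\nabla^2\Theta|\le C/t$. Hence $(x',t)\mapsto(x'+t\Theta(x',t),t)$ is a local $C^{1,1}$ diffeomorphism of the closed half-space. After this substitution, the entry $(i,N)$ on the boundary is $b_{iN}-\theta_ib_{NN}=0$.

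Let $\mathcal R(x',x_N):=(x',-x_N)$. Extend $v$ and $\psi$ evenly, and extend $b$ by $b(\mathcal Rx):=\mathcal Rb(x)\mathcal R$. In a small ball $D$ centered at $0$ we obtain
\begin{equation}\label{refl}
\dv(\psi^2b\nabla v)=0 .
\end{equation}
If $N\ge3$, the extended $b$ is Lipschitz. The origin is a density point of the zero set of $v$ in the hyperplane $\{x_N=0\}$.

\emph{Step 3. The case $N=2$.} The field $X:=\psi^2b\nabla v$ is divergence free, and $X\circ\mathcal R=\mathcal RX$. So there is $v^*\in H^1(D)$, odd in $x_2$, with $\nabla v^*=(-X_2,X_1)$. The map $\Phi:=(v,v^*)$ has $\det\nabla\Phi=X\cdot\nabla v$, so (F1) applies. In particular $v^*$ is continuous, and it vanishes on $\{x_2=0\}$. The zeros of $\Phi$ therefore accumulate at $0$. Hence $\Phi\equiv0$ and $v\equiv0$ in $D$.

\emph{Step 4. The case $N\ge3$.} The reflected function $\psi$ satisfies
\[
-\dv(b\nabla\psi)=F_1+D_N\big(F_2(x')\sign x_N\big)\quad\text{in }D
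\]
with bounded $F_1$ and $F_2$; the last term represents the boundary integral. The interior estimates for divergence form equations with continuous coefficients \cite[Chapter 7]{GM} give $\nabla\psi\in L^\alpha_{\rm loc}(D)$ for all $\alpha<\infty$. By \eqref{refl},
\[
\dv(b\nabla v)=-2\psi^{-1}b\nabla\psi\cdot\nabla v .
\]
In view of (F2), it remains to show that $v$ vanishes to infinite order at $0$.

Suppose it does not, and put $H(r):=\int_{B_r(0)}v^2dx$. Then $H>0$, and $H(2r)/H(r)$ does not tend to infinity as $r\to0$. Choose $r_k\to0$ along which this ratio is bounded, and set
\[
v_k(x):=r_k^{N/2}H(r_k)^{-1/2}v(r_kx).
\]
These functions have norm one in $L^2(B_1)$ and are bounded in $L^2(B_2)$. By the Caccioppoli and De Giorgi--Nash estimates for \eqref{refl}, a subsequence converges weakly in $H^1_{\rm loc}(B_2)$ and locally uniformly. The limit $v_\infty$ is nonzero and solves $\dv(b(0)\nabla v_\infty)=0$, so it is analytic. On $\{x_N=0\}$ we have $v_\infty=0$ by the density property, and $D_Nv_\infty=0$ by evenness. The equation then forces all derivatives of $v_\infty$ to vanish there. Thus $v_\infty\equiv0$, a contradiction.
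\end{proof}

A Robin problem with potentials of arbitrary sign need not be solvable. An imaginary term on any set of positive measure removes this obstruction. For $R>0$ let
\[
\mathcal B_R:=\{(c,d)\in L^\infty(\Omega)\times L^\infty(\Gamma):\ \|c\|_\infty\le R,\ \|d\|_\infty\le R\},
\]
where $c$ and $d$ are real. In the weak$^*$ topology, this convex set is compact and metrizable.

\begin{lemma}\label{lmImp}
Let $E\subset\Gamma$ have positive measure and let $R>0$. For all $(c,d)\in\mathcal B_R$ and $h=(h_1,h_2)\in Z$, the problem
\begin{equation}\label{imp}
Az+cz=h_1\ \text{ in }\Omega,\qquad\partial_{n_A}z+(d+\mathrm i\chi_E)z=h_2\ \text{ on }\Gamma
\end{equation}
has a unique solution $z=w+\mathrm iq$ with $w,q\in Y$. There is $C_0$, independent of $(c,d)$ and $h$, such that
\[
\|w\|_Y+\|q\|_Y\le C_0\|h\|_Z .
\]
For fixed $h$, the map $(c,d)\mapsto(w,q)$ is continuous from $\mathcal B_R$, with the weak$^*$ topology, to $Y\times Y$.
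\end{lemma}

\begin{proof}
In the complexification of $Y$, problem \eqref{imp} reads
\begin{equation}\label{imp2}
z+T\big(cz,(d+\mathrm i\chi_E)z\big)=Th .
\end{equation}
Since $T$ is compact, existence follows from uniqueness. Let $h=0$ and test \eqref{imp} with the complex conjugate of $z$. As $\mathfrak a$ is symmetric, the imaginary part gives $\int_E|z|^2d\sigma=0$. So $w$ and $q$ vanish a.e.\ on $E$ and solve the real homogeneous problem. By Lemma \ref{lmUC}, $z=0$.

Now let $(c_n,d_n)\to(c,d)$ weakly$^*$ in $\mathcal B_R$ and $h^n\to h$ in $Z$. Suppose that the corresponding solutions $z_n$ are bounded. By \eqref{imp2} and the compactness of $T$, a subsequence converges strongly to some $z$. Along it, $(c_nz_n,d_nz_n)\rightharpoonup(cz,dz)$ in $Z$, so $z$ solves the limit problem. By uniqueness, the whole sequence converges to $z$.

If no constant $C_0$ existed, we could choose such a sequence with $\|z_n\|=1$ and $h^n\to0$. Its limit would be a nonzero solution with $h=0$, which is impossible. Once the bound is known, the previous paragraph also proves the continuity.
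\end{proof}

The following lemma is the main tool. It removes small residuals at the price of changing $G$ on a prescribed set $E$ by a uniformly small function.

\begin{lemma}\label{lmCor}
Let $E\subset\Gamma$ have positive measure and let $M>0$. There is $C_*\ge1$ with the following property. Let $\lambda\in\Lambda$, $\xi\in U$ and $(\tilde y,\tilde u)\in Y\times U$ satisfy $\|\tilde y\|_\infty\le M$ and
\[
A\tilde y+f(\cdot,\tilde y)=e_0,\qquad
\partial_{n_A}\tilde y=\tilde u+\lambda^{(1)}+e_1,\qquad
G(\tilde y,\tilde u,\lambda)=\xi+e_2,
\]
where $\rho:=\|e_0\|_{L^s(\Omega)}+\|e_1\|_U+\|e_2\|_U\le1/C_*$. Then there are a solution $(y,u)\in Y\times U$ of \eqref{P2} and a function $q\in C(\Gamma)$ such that
\[
G(y,u,\lambda)=\xi+\chi_Eq,\qquad
\|y-\tilde y\|_Y+\|u-\tilde u\|_U+\|q\|_\infty\le C_*\rho .
\]
\end{lemma}

\begin{proof}
Take $R:=R_{M+1}$ from (H2) and $C_0$ from Lemma \ref{lmImp}. Put
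\[
C_*:=1+C_0+(1+R)C_0\,\sigma(\Gamma)^{1/p}.
\]
For $(c,d)\in\mathcal B_R$, let $w+\mathrm iq$ solve \eqref{imp} with $h:=(-e_0,-e_1-e_2)$. Then $\|w\|_Y+\|q\|_Y\le C_0\rho\le1$. Let $\mathcal F(c,d)$ be the set of all $(c',d')\in\mathcal B_R$ such that
\begin{equation}\label{slope}
c'w=f(\cdot,\tilde y+w)-f(\cdot,\tilde y),\qquad
d'w=g(\cdot,\tilde y+w)-g(\cdot,\tilde y).
\end{equation}
This set is convex. It is nonempty, because it contains the difference quotients, extended by zero where $w=0$. By Lemma \ref{lmImp}, weak$^*$ convergence of $(c,d)$ implies uniform convergence of $w$. We can therefore pass to weak$^*$ limits in \eqref{slope}, so $\mathcal F$ has a closed graph.

A multifunction from a nonempty compact convex subset of a locally convex space into itself has a fixed point if it has nonempty convex values and a closed graph \cite{Gl}. Take $(c,d)\in\mathcal F(c,d)$. The real part of \eqref{imp} is
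\[
Aw+cw=-e_0,\qquad\partial_{n_A}w+dw=-e_1-e_2+\chi_Eq .
\]
Set $y:=\tilde y+w$ and $u:=\tilde u-e_2-dw+\chi_Eq$. By \eqref{slope}, the pair $(y,u)$ solves \eqref{P2} and $G(y,u,\lambda)=\xi+\chi_Eq$. The estimate follows from the choice of $C_*$.
\end{proof}

\begin{lemma}\label{lmLsc}
If $(\hat y,\hat u)\in K(\hat\lambda)$ is unsaturated, then there is $C>0$ such that, for all $\lambda$ near $\hat\lambda$, the set $K(\lambda)$ is nonempty and
\[
\dist\big((\hat y,\hat u),K(\lambda)\big)\le C\|\lambda-\hat\lambda\|_\Lambda .
\]
\end{lemma}

\begin{proof}
Put $\xi:=G(\hat y,\hat u,\hat\lambda)\le0$. Choose $\delta>0$ such that $E:=\{\xi\le-\delta\}$ has positive measure. Apply Lemma \ref{lmCor} to $(\hat y,\hat u)$ with
\[
e_0=0,\qquad e_1=\hat\lambda^{(1)}-\lambda^{(1)},\qquad e_2=\lambda^{(2)}-\hat\lambda^{(2)},
\]
so that $\rho=\|\lambda-\hat\lambda\|_\Lambda$. If $C_*\rho\le\min\{1,\delta\}$, then $\xi+\chi_Eq\le0$, and the corrected pair lies in $K(\lambda)$.
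\end{proof}

\begin{lemma}\label{lmNon}
If {\rm(H5)} holds, then $K(\lambda)\neq\emptyset$ for all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Put $h:=\lambda^{(1)}-\lambda^{(2)}$ and $g^+:=\max\{g,0\}$. Fix $M>\|T(k_1,k_2+|h|)\|_\infty$, and let $y_M$ denote the truncation of $y$ to $[-M,M]$. The map
\[
y\mapsto T\big(-f(\cdot,y_M),\ h-g^+(\cdot,y_M)\big)
\]
is continuous on $Y$ and has relatively compact range. By Schauder's theorem it has a fixed point $y$. By (H5),
\[
-f(\cdot,y_M)\sign y\le k_1,\qquad(h-g^+(\cdot,y_M))\sign y\le k_2+|h| .
\]
Lemma \ref{lmT} gives $\|y\|_\infty<M$, so $y_M=y$. With $u:=-g^+(\cdot,y)-\lambda^{(2)}$, the pair $(y,u)$ solves \eqref{P2}, and $G(y,u,\lambda)=g(\cdot,y)-g^+(\cdot,y)\le0$.
\end{proof}

\section{Proof of the main result}\label{S4}

From now on (H1)--(H4) are in force. The functional $J$ is finite and bounded below on $Y\times U\times\Pi_0$. By dominated convergence, it is continuous there.

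\bigskip
\noindent\textbf{(i) Existence and compactness}

\medskip
We first prove a compactness lemma. Obtaining strong convergence from strict convexity is an idea of Visintin \cite{Vi}. It replaces the use of optimality conditions in \cite{SD}.

\begin{lemma}\label{lmComp}
Let $(\mu_n,\lambda_n)\to(\mu,\lambda)$ in $\Pi_0\times\Lambda$, let $(y_n,u_n)\in K(\lambda_n)$, and let $J(y_n,u_n,\mu_n)\to j\in\R$. Then $V(\mu,\lambda)\le j$. If $V(\mu,\lambda)=j$, then a subsequence of $\{(y_n,u_n)\}$ converges in $Y\times U$ to an element of $S(\mu,\lambda)$.
\end{lemma}

\begin{proof}
By (H4), $\{u_n\}$ is bounded in $U$ and $\{f_*(\cdot,y_n)\}$ is bounded in $L^s(\Omega)$. Since $y_n=T(-f(\cdot,y_n),u_n+\lambda_n^{(1)})$, Lemma \ref{lmT} gives
\[
|y_n|\le T\big(f_*(\cdot,y_n),|u_n+\lambda_n^{(1)}|\big).
\]
So $\{y_n\}$ is uniformly bounded, and by (H2) the sequence $\{f(\cdot,y_n)\}$ is bounded in $L^s(\Omega)$. As $T$ is compact, we may assume that $y_n\to y$ in $Y$ and $u_n\rightharpoonup u$ in $U$. Both \eqref{P2} and \eqref{P3} pass to the limit, so $(y,u)\in K(\lambda)$. The integrals of $L$ converge by dominated convergence.

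For the boundary term we use the basic facts on Young measures \cite[Chapter 6]{Ped}, in local charts of $\Gamma$. A subsequence of $\{u_n\}$ generates probability measures $\pi_x$ on $\R$ with barycenters $u(x)$. It converges in measure if almost all $\pi_x$ are Dirac masses. Put $\ell_n:=\ell(\cdot,y_n,u_n,\mu_n^{(2)})$. Since $\ell_n\ge r_2$, and since $y_n$ and $\mu_n^{(2)}$ converge uniformly, the lower semicontinuity theorem for Young measures and Jensen's inequality give
\begin{equation}\label{young}
\liminf_{n\to\infty}\int_\Gamma\ell_n\,d\sigma
\ge\int_\Gamma\int_\R\ell(x,y,v,\mu^{(2)})\,d\pi_x(v)\,d\sigma
\ge\int_\Gamma\ell(x,y,u,\mu^{(2)})\,d\sigma .
\end{equation}
Hence $V(\mu,\lambda)\le J(y,u,\mu)\le j$.

Suppose that $V(\mu,\lambda)=j$. Then $(y,u)\in S(\mu,\lambda)$, the integrals of $\ell_n$ converge, and both inequalities in \eqref{young} are equalities. By strict convexity, $\pi_x$ is the Dirac mass at $u(x)$ for a.a.\ $x$. So $u_n\to u$ a.e.\ along a subsequence. Fatou's lemma, applied to $\ell_n-r_2-\gamma|u_n|^p\ge0$, gives $\limsup\|u_n\|_U\le\|u\|_U$. Since $U$ is uniformly convex, $u_n\to u$ in $U$.
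\end{proof}

Let $K(\lambda)\ne\emptyset$, and apply the lemma with constant parameters. Every minimizing sequence then has a subsequence converging to an element of $S(\mu,\lambda)$. So this set is nonempty and compact. The last statement of (i) is Lemma \ref{lmNon}.

\bigskip
\noindent\textbf{(ii) The stability criterion}

\medskip
Put $\lambda_t:=\bar\lambda+(0,t\vartheta)$. For $t>0$, every $(y,u)\in K(\lambda_t)$ satisfies $G(y,u,\bar\lambda)\le-t\vartheta$. Hence
\begin{equation}\label{tight}
K(\lambda_t)\ \text{ consists of unsaturated pairs of }\ K(\bar\lambda).
\end{equation}

(d)$\Rightarrow$(b). By Lemma \ref{lmComp}, $V$ is lower semicontinuous. By Lemma \ref{lmLsc} and the continuity of $J$, every unsaturated $(y,u)\in K(\bar\lambda)$ satisfies
\[
\limsup_{(\mu,\lambda)\to(\bar\mu,\bar\lambda)}V(\mu,\lambda)\le J(y,u,\bar\mu).
\]
By (d), we can let such pairs converge to an optimal pair. The right-hand side then tends to $V(\bar\mu,\bar\lambda)$.

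(b)$\Rightarrow$(a). The function $V$ is finite near $(\bar\mu,\bar\lambda)$, so $S$ has nonempty values there by (i). Suppose that $S$ is not upper semicontinuous at this point. Then there are an open set $O\supset S(\bar\mu,\bar\lambda)$, parameters $(\mu_n,\lambda_n)\to(\bar\mu,\bar\lambda)$, and pairs in $S(\mu_n,\lambda_n)\setminus O$. By (b), their costs tend to $V(\bar\mu,\bar\lambda)$. Lemma \ref{lmComp} gives a subsequence converging to a point of $O$, a contradiction.

(a)$\Rightarrow$(d). Let $O$ be the complement in $Y\times U$ of the closure of the set of unsaturated pairs of $K(\bar\lambda)$. If (d) fails, then $O$ is an open set containing $S(\bar\mu,\bar\lambda)$. By \eqref{tight}, $K(\lambda_t)\cap O=\emptyset$ for $t>0$. So $S(\bar\mu,\lambda_t)$ is never a nonempty subset of $O$, and (a) fails.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). By (c) and (i), for large $n$ we can choose a pair in $S(\bar\mu,\lambda_{1/n})$. By Lemma \ref{lmComp}, a subsequence of these pairs converges to an element of $S(\bar\mu,\bar\lambda)$. By \eqref{tight}, this element is not trapped.

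\bigskip
\noindent\textbf{(iii) The exceptional set}

\medskip
Let $\{\mathbf z_j\}$ be a dense sequence in the separable space $Y\times U$, and let $B(\mathbf z_j,r)$ denote open balls. For $j,k\ge1$, let $\Sigma_{jk}$ be the set of all $\lambda$ such that $K(\lambda)$ meets $B(\mathbf z_j,1/k)$ and every pair in $K(\lambda)\cap B(\mathbf z_j,2/k)$ is saturated. By the definition of a trapped pair, the sets $\Sigma_{jk}$ cover $\Sigma$. Fix $j$ and $k$, and take $C_*$ from Lemma \ref{lmCor} for $E=\Gamma$ and $M=\|\mathbf z_j\|+1$.

\medskip
\emph{Claim.} If $\lambda$ and $\lambda'=\lambda+\eta-t\mathbf e$ belong to $\Sigma_{jk}$, where $\eta\in\Lambda_0$ and $0\le t\le1/k$, then $t\le2C_*\|\eta\|_\Lambda$.

\medskip
Suppose that $C_*\|\eta\|_\Lambda<t/2$. Take $(\tilde y,\tilde u)\in K(\lambda)\cap B(\mathbf z_j,1/k)$. Then $G(\tilde y,\tilde u,\lambda)=0$. We apply Lemma \ref{lmCor} with the parameter $\lambda'$ and with
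\[
\xi=-t,\qquad e_0=0,\qquad e_1=-\eta^{(1)},\qquad e_2=\eta^{(2)} .
\]
The corrected pair $(y,u)$ lies within $t/2$ of $(\tilde y,\tilde u)$, and $G(y,u,\lambda')\le-t/2$. So it is an unsaturated pair in $K(\lambda')\cap B(\mathbf z_j,2/k)$. This contradicts $\lambda'\in\Sigma_{jk}$ and proves the claim.

For $n\in\mathbb Z$, consider the part of $\Sigma_{jk}$ in the slab $\{\eta+t\mathbf e:\eta\in\Lambda_0,\ n/k\le t\le(n+1)/k\}$. By the claim, it is the graph of a $2C_*$-Lipschitz real function on a subset of $\Lambda_0$. Such a function has a Lipschitz extension to $\Lambda_0$. Taking the union over $j$, $k$ and $n$ proves the first statement.

If $K(\bar\lambda)\ne\emptyset$ and $\bar\lambda\notin\Sigma$, then (d) holds for every cost by (i), so $S$ is stable. Conversely, let $(\hat y,\hat u)\in K(\bar\lambda)$ be trapped. The functions
\[
L=|y-\hat y(x)|^2+|f(x,y)-f(x,\hat y(x))|^s,\qquad\ell=|u-\hat u(x)|^p
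\]
satisfy (H3) and (H4), and they give $S(\bar\mu,\bar\lambda)=\{(\hat y,\hat u)\}$. By (ii), $S$ is not stable for this cost.

\bigskip
\noindent\textbf{(iv) Linearization at a trapped pair}

\medskip
The functions $c:=f_y(\cdot,\hat y)$ and $d:=g_y(\cdot,\hat y)$ are bounded by (H2). Since $T$ is compact, the space $\mathcal N\subset Y$ of solutions of \eqref{lin} has finite dimension. By Lemma \ref{lmUC}, it suffices to find a nonzero $\phi\in\mathcal N$ with $\phi\ge0$ on $\Gamma$. Suppose that there is none.

The functionals $\phi\mapsto\int_\Gamma h\phi\,d\sigma$ with $0\le h\in L^\infty(\Gamma)$ form a convex cone in the dual space $\mathcal N^*$. By our supposition, this cone lies in no closed half-space bounded by a hyperplane through $0$. So it is all of $\mathcal N^*$. Choose $h\ge0$ representing $\phi\mapsto-\int_\Gamma\phi\,d\sigma$, and put $\xi:=-1-h$. Then
\[
\xi\le-1,\qquad\int_\Gamma\xi\phi\,d\sigma=0\quad\text{for all }\phi\in\mathcal N .
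\]
Problem \eqref{lin} is symmetric. So the Fredholm alternative gives $w\in Y$ with $Aw+cw=0$ and $\partial_{n_A}w+dw=\xi$.

For small $t>0$ put $\tilde y:=\hat y+tw$ and $\tilde u:=\hat u+t(\xi-dw)$. Since $G(\hat y,\hat u,\lambda)=0$, this pair satisfies the equations in Lemma \ref{lmCor} with $t\xi$ in place of $\xi$, with $e_1=0$, and with
\[
e_0=f(\cdot,\hat y+tw)-f(\cdot,\hat y)-tcw,\qquad
e_2=g(\cdot,\hat y+tw)-g(\cdot,\hat y)-tdw .
\]
By dominated convergence, $\rho=o(t)$. The lemma, with $E=\Gamma$, gives solutions $(y_t,u_t)$ of \eqref{P2} that converge to $(\hat y,\hat u)$ as $t\downarrow0$. They satisfy $G(y_t,u_t,\lambda)\le-t+o(t)<0$ a.e.\ on $\Gamma$ for small $t$. So $(\hat y,\hat u)$ is not trapped, a contradiction.

\bigskip
\noindent\textbf{(v) Continuity}

\medskip
Let $S$ be stable at $(\bar\mu,\bar\lambda)$ and let $S(\bar\mu,\bar\lambda)$ be a singleton. An open set that meets this singleton contains it. It therefore contains the nonempty sets $S(\mu,\lambda)$ for all nearby parameters. So $S$ is also lower semicontinuous.

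For the converse, put $\Psi(u):=\int_\Gamma\ell(x,0,u,\bar\mu^{(2)})\,d\sigma$. This functional is continuous and strictly convex on $U$. The form of $\ell$ gives
\[
J(y,u,\bar\mu)-J(y,v,\bar\mu)=\Psi(u)-\Psi(v)\qquad\text{for all }y\in Y,\ u,v\in U .
\]
Let $(y',u')$ and $(y'',u'')$ belong to $S(\bar\mu,\bar\lambda)$, which is nonempty by (i). Put $h:=u''-u'$ and $\lambda_n:=\bar\lambda-(h,h)/n$. Then
\[
(y,u)\in K(\bar\lambda)\iff(y,u+h/n)\in K(\lambda_n).
\]
By lower semicontinuity, for large $n$ there are $(y_n,u_n)\in S(\bar\mu,\lambda_n)$ converging to $(y'',u'')$. Using the competitors $(y_n,u_n-h/n)\in K(\bar\lambda)$ and $(y',u'+h/n)\in K(\lambda_n)$, we get
\[
\Psi(u_n)-\Psi(u_n-h/n)\le V(\bar\mu,\lambda_n)-V(\bar\mu,\bar\lambda)\le\Psi(u'+h/n)-\Psi(u').
\]
Difference quotients of a convex function are monotone in the step. For $n\ge2$ it follows that
\[
\Psi(u_n)-\Psi(u_n-h/2)\le\Psi(u'+h/2)-\Psi(u').
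\]
In the limit, $\Psi(u')+\Psi(u'')\le2\Psi((u'+u'')/2)$. Strict convexity gives $u'=u''$. Finally, test the difference of the two state equations with $y'-y''$. Since $f$ is nondecreasing, $\mathfrak a(y'-y'',y'-y'')\le0$, so $y'=y''$. This proves Theorem \ref{main}. \hspace{\fill}$\Box$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}}. Suppose that some pair $(\hat y,\hat u)$ is trapped, and take $\phi$ from (iv). In the first case, testing \eqref{lin} with $\phi$ gives
\[
0\ge\int_\Gamma\big(\kappa_1+g_y(\cdot,\hat y)\big)\phi^2d\sigma>0 .
\]
In the second case, let $\omega\ge0$ be a minimizer in the definition of $\kappa_1$. Then $\mathfrak a(\omega,\phi)=\kappa_1\int_\Gamma\omega\phi\,d\sigma$, and testing \eqref{lin} with $\omega$ gives
\[
0=\int_\Gamma\big(\kappa_1+g_y(\cdot,\hat y)\big)\phi\,\omega\,d\sigma<0 .
\]
Both are impossible. Hence $\Sigma=\emptyset$, and (iii) applies. \hspace{\fill}$\Box$

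\begin{thebibliography}{99}

\bibitem{AE} V. Adolfsson and L. Escauriaza, $C^{1,\alpha}$ domains and unique continuation at the boundary, Comm. Pure Appl. Math. 50 (1997), 935--969.

\bibitem{Al} G. Alessandrini, Strong unique continuation for general elliptic equations in 2D, J. Math. Anal. Appl. 386 (2012), 669--676.

\bibitem{AGMR} W. Alt, R. Griesse, N. Metla and A. R\"osch, Lipschitz stability for elliptic optimal control problems with mixed control-state constraints, Optimization 59 (2010), 833--849.

\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{BBL} L. Baratchart, L. Bourgeois and J. Leblond, Uniqueness results for inverse Robin problems with bounded coefficient, arXiv:1412.3283.

\bibitem{BC} J. F. Bonnans and E. Casas, Optimal control of semilinear multistate systems with state constraints, SIAM J. Control Optim. 27 (1989), 446--455.

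\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CKP} E. Casas, O. Kavian and J.-P. Puel, Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity, ESAIM Control Optim. Calc. Var. 3 (1998), 361--380.

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{GM} M. Giaquinta and L. Martinazzi, \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}, 2nd ed., Edizioni della Normale, 2012.

\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{KTWY} B. T. Kien, N. Q. Tuan, C.-F. Wen and J.-C. Yao, $L^\infty$-stability of a parametric optimal control problem governed by semilinear elliptic equations, Appl. Math. Optim. 84 (2021), 849--876.

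\bibitem{KY} B. T. Kien and J.-C. Yao, Semicontinuity of the solution map to a parametric optimal control problem, Appl. Anal. Optim. 2 (2018), 93--116.

\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients, Comm. Pure Appl. Math. 54 (2001), 339--360.

\bibitem{Li} Z. Li, Unique continuation for Robin problems with non-smooth potentials, arXiv:2304.04342.

\bibitem{LW} Z. Li and W. Wang, Quantitative unique continuation for Robin boundary value problems on $C^{1,1}$ domains, arXiv:2111.01766.

\bibitem{Lions} J.-L. Lions, \emph{Control of Distributed Singular Systems}, Gauthier-Villars, 1985.

\bibitem{Nittka} R. Nittka, Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains, J. Differential Equations 251 (2011), 860--880.

\bibitem{Ped} P. Pedregal, \emph{Parametrized Measures and Variational Principles}, Birkh\"auser, 1997.

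\bibitem{Son} N. H. Son, On the semicontinuity of the solution map to a parametric boundary control problem, Optimization 66 (2017), 311--329.

\bibitem{SD} N. H. Son and T. A. Dao, Upper semicontinuity of the solution map to a parametric boundary optimal control problem with unbounded constraint sets, arXiv:2012.15196.

\bibitem{SD2} N. H. Son and T. A. Dao, Locally H\"older continuity of the solution map to a boundary control problem with finite mixed control-state constraints, arXiv:2211.14211.

\bibitem{Tuan} N. Q. Tuan, Locally Lipschitz stability of a parametric semilinear elliptic optimal control problem with mixed constraints, J. Optim. Theory Appl. 197 (2023), 939--965.

\bibitem{Vexler} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.

\bibitem{Vi} A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984), 439--466.

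\end{thebibliography}

\end{document}
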